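\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ze}{z_{\mathrm{exit}}}
\newcommand{\ks}{\kappa^\star}
\newcommand{\zs}{z^\star}
\newcommand{\bP}{\bar P}

\title{When Does a Re-descent Pay?\\
A Sharp Threshold for Single Gas Decompression from a Safe Start\thanks{The
results concern an idealised model and must not be used to plan dives.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when going back down can reduce the integrated oversaturation of a
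decompression schedule in Marsh's compartment model. Suppose that one gas is
breathed and that the start is safe: at the starting depth the tissues are
within their ceilings and the inspired inert pressure is strictly below them.
Let $\kappa$ be the largest ratio of the inert fraction to a ceiling slope. If
$\kappa\le1/2$, or if the penalties are powers with exponent at least $2$, then
every profile is dominated by a monotone ascent of the same duration. This
holds for any number of compartments and any nondecreasing terminal risk. For
penalties $c_is^p$, with risk counted until it ceases at the surface, we find
the largest bound $\ks(p)$ on $\kappa$ that gives this conclusion in every
instance. It passes through $\ks(1)=1/2$, $\ks(4/3)=1$ and $\ks(3/2)=4/3$, and
it is infinite exactly when $p\ge2$. Above the threshold there are two
compartment saturation dives in which a re-descent, never deeper than the
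start, strictly beats every monotone profile. With one switch to oxygen such
examples exist for every $p\ge1$.
\end{abstract}

\section{Introduction}

Decompression schedules move in one direction. The diver may wait, but does not
go back down. In an optimisation model this rule needs justification, because
depth has two opposing effects: it relieves oversaturation now, and it slows
the elimination of gas that will cause oversaturation later. Each tissue
compartment weighs these effects on its own time scale.

Marsh \cite{Marsh} derives monotone ascent, by rearrangement, when risk depends
only on the terminal tissue state. For integrated oversaturation he gives an
instance in which a re-descent is strictly better, and he therefore keeps
monotonicity as an operational constraint. In that instance the diver already
violates a ceiling at time zero and gains by going deeper than the starting
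depth. This leaves the ordinary situation undecided. \emph{If the diver starts
within all ceilings, can it pay to ascend and then go back down?}

For a single gas we answer this in terms of the penalty exponent $p$ and the
slope ratios $\kappa_i=F/b_i$, where $F$ is the inert fraction and $b_i$ is the
slope of the $i$th ceiling. Define
\begin{equation}\label{eq:threshold}
\ks(p):=
\begin{cases}
\displaystyle\inf_{0<u<1}\frac{p\,(p-1+u)}{u\,\bigl(p^2+(p-u)(1-u)\bigr)},
   &1\le p<4/3,\\[1.1em]
4(p-1)/p, &4/3\le p\le3/2,\\[0.3em]
1/\bigl(p(2-p)\bigr), &3/2\le p<2,\\[0.3em]
\infty, &p\ge2.
\end{cases}
\end{equation}
Call monotone ascent \emph{lossless} if every profile can be replaced by a
monotone one with the same duration and no greater risk.

\paragraph{Contributions.}
All results assume a safe start (Assumption~\ref{ass:safe}). Items (i)--(iii)
concern a single gas.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
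\item We give pointwise conditions, checked one compartment at a time, under
which monotone ascent is lossless (Theorem~\ref{thm:criterion}). They involve
neither the half times nor the rate cap, and they apply to both bounce and
saturation exposures.
\item For any nondecreasing terminal risk, monotone ascent is lossless if each
compartment has either $\kappa_i\le1/2$ and an arbitrary convex penalty, or a
power penalty with exponent at least $2$ (Corollary~\ref{cor:any}).
\item For penalties $c_is^p$ and the complete surface tail, monotone ascent is
lossless in all instances with $\max_i\kappa_i\le\kappa$ if and only if
$\kappa\le\ks(p)$ (Theorems~\ref{thm:power} and~\ref{thm:sharp}). Hence the
constants $1/2$ and $2$ in (ii) are best possible. For ceilings that rise at
least as fast as the inspired inert pressure, the critical exponent is $4/3$.
\item With several gases that each satisfy (ii), re-descents confined to the
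depth band of one gas phase are unnecessary (Corollary~\ref{cor:phases}). A
re-descent across a gas switch can be strictly profitable for every $p\ge1$
(Theorem~\ref{thm:switch}).
\end{enumerate}

The main step is Lemma~\ref{lem:descent}. It shows that, during a descent, the
marginal cost of depth is largest at the end, separately in each compartment.
These inequalities can be added across unrelated time scales, and their sum
contradicts stationarity at the last descent of a regularised minimiser.

\subsection{Notation}

We omit the compartment index when only one compartment is under discussion.
The subscripts $z$ and $P$ denote partial derivatives.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$z_0,\ \ze,\ v$ & starting depth, terminal transit depth, rate cap\\
$q(z),\ \alpha$ & inspired inert pressure and its slope in $z$\\
$M_i(z),\ \beta_i$ & ceiling and its slope in $z$\\
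$\kappa_i=\alpha/\beta_i$ & slope ratio\\
$s=P/M(z)-1$ & signed normalised oversaturation\\
$\theta=1-q(z)/M(z)$ & normalised gap between input and ceiling\\
$r_i(z,P)$ & risk rate of compartment $i$\\
\bottomrule
\end{tabular}
\end{center}

\section{Background and related work}

First order compartments and affine ceilings come from
\cite{Boycott,Workman,Buehlmann}. Ascent profiles have been optimised in several
models \cite{Lewis,Horn,Gutvik}. The closest results are those of Marsh. His
rearrangement theorem \cite[Theorem~4.4]{Marsh} allows no running cost that
depends on the tissues. His exchange argument \cite[Proposition~4.3]{Marsh}
allows one, but treats two holds in an off gassing band and omits the transits.
His counterexample \cite[Proposition~4.6]{Marsh} has an unsafe start. More
recently, Fukui \cite{Fukui} gave conditions under which endpoint checks
certify ceiling compliance along a prescribed ascent. We know of no earlier
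theorem that derives monotone ascent for integrated oversaturation with
arbitrarily many compartments.

The same mathematical structure occurs in models of habit formation, where an
exponentially weighted average of past controls enters the running objective.
There the qualitative behaviour of optimal paths is governed by intertemporal
complementarity conditions \cite{RyderHeal,BeckerMurphy}, and
condition~\eqref{eq:strong} below is in that spirit. Autonomous problems with
one state have monotone optimal state paths under mild hypotheses \cite{Hartl},
whereas two stocks can produce optimal cycles \cite{Dockner}. Our problem has
$n+1$ states, a finite horizon and a rate constraint. For order preserving
systems with hard constraints, Taghavian, Drummond and Johansson
\cite{Taghavian} study the different question of when it is optimal to follow
the constraint boundary. The adjoint and Hamiltonian identities used below are
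standard \cite{Pontryagin}.

\section{Model and reachable range}

\subsection{Assumptions}

We use the model of \cite{Marsh} with motion allowed in both directions.

\begin{assumption}[Gas and compartments]\label{ass:model}
Ambient pressure is $P_a(z)=P_{\mathrm{surf}}+\gamma z$ with $\gamma>0$. One
gas with inert fraction $F\in[0,1)$ is breathed, and
\[
q(z)=F\bigl(P_a(z)-w\bigr),\qquad
\dot P_i=k_i\bigl(q(z)-P_i\bigr),\qquad
M_i(z)=a_i+b_iP_a(z)
\]
for $i=1,\dots,n$, where $0<w<P_{\mathrm{surf}}$ and $k_i,a_i,b_i>0$. Put
$\alpha=F\gamma$, $\beta_i=b_i\gamma$ and $\kappa_i=F/b_i$.
\end{assumption}

\begin{assumption}[Profiles and risk]\label{ass:risk}
Let $0<\ze<z_0\le Z_{\max}$. A profile is a $v$-Lipschitz path
$z:[0,T]\to[0,Z_{\max}]$ that starts at $z_0$, first reaches $0$ at time $T$,
and has $\dot z=-v$ while $0<z<\ze$. It is monotone if it is nonincreasing. Its
risk is
\[
R(z)=\sum_{i=1}^n\int_0^Tr_i\bigl(z(t),P_i(t)\bigr)\,dt+\Psi(P(T)),
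\qquad
r_i(z,P)=\phi_i\!\left(\frac{P}{M_i(z)}-1\right).
\]
Each $\phi_i:\R\to\R_+$ is convex and vanishes on $(-\infty,0]$. The terminal
risk $\Psi$ is continuous and componentwise nondecreasing.
\end{assumption}

\begin{assumption}[Safe start]\label{ass:safe}
For every $i$, $0\le P_i(0)\le M_i(z_0)$ and $q(z_0)<M_i(z_0)$.
\end{assumption}

These assumptions are in force throughout, except that
Corollary~\ref{cor:phases} and Theorem~\ref{thm:switch} allow several gases.
The inequality $q(z_0)<M_i(z_0)$ is automatic when $\kappa_i\le1$. The
restriction $b_i\le1$ of \cite{Marsh} is not needed for our positive results,
and all our counterexamples satisfy it. Each $r_i$ is convex in $z$ for
$P\ge0$, because $1/M_i$ is convex.

If monotone ascent is lossless, then allowing re-descents improves neither
$J_\lambda=T+\lambda R$ for any $\lambda>0$ nor the least duration under any
cap $R\le\rho$.

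\begin{lemma}[Reachable range]\label{lem:range}
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item Replacing a profile $z$ by $\min\{z,z_0\}$ does not increase its risk.
Along any path in $[0,z_0]$, the tissue state stays in
$\mathcal B:=\prod_i[0,M_i(z_0)]$.
\item For $0\le z\le z_0$ we have $\theta>0$ and $\theta\ge1-\kappa$. If also
$M(z)<P\le M(z_0)$, then $\kappa s<s+\theta$.
\item Losslessness is preserved under uniform limits of $\Psi$ on $\mathcal B$
and locally uniform limits of the $\phi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The box is invariant because $0\le q\le M_i(z_0)$ on $[0,z_0]$. Truncation
weakly lowers every tissue pressure. At times when it changes the depth, the
new depth is $z_0$ and the new risk rate is zero. This proves (a).

The ratio $q/M$ is nondecreasing in $z$, less than $1$ at $z_0$, and at most
$\kappa$. This gives the bounds on $\theta$. Write $P=M(z')$ with
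$z<z'\le z_0$. Then $P-q(z)>q(z')-q(z)=\kappa(P-M(z))$, and division by $M(z)$
proves (b).

For (c), the risk functionals converge uniformly on the profiles of duration
$T$ in $[0,z_0]$. The monotone ones form a compact set in the uniform norm, and
$R$ is continuous on it.
\end{proof}

\subsection{Holding risk and the surface tail}

For $P>M(z)$ define
\begin{equation}\label{eq:Ah}
A(z,P):=\frac{r(z,P)}{P-q(z)},\qquad
h(z,P):=-r_z-\alpha A
=\frac{\beta}{M(z)}\left[(1+s)\phi'(s)-\frac{\kappa\,\phi(s)}{s+\theta}\right],
\end{equation}
where $h$ is defined whenever $\phi'(s)$ exists. Set $A=h=0$ for $P\le M(z)$. A
hold at $z$ that lowers the pressure from $P$ to $P'$ accrues risk
$k^{-1}\int_{P'}^PA(z,x)\,dx$. The function $h$ is the immediate relief from
being slightly deeper, less the later cost of the retained gas if the diver
then holds. Differentiation gives
\begin{equation}\label{eq:Aid}
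(P-q)A_z=-h,\qquad (P-q)A_P+A=r_P .
\end{equation}

\begin{definition}[Closed terminal risk]
The \emph{complete surface tail} is the risk accrued by remaining at the
surface forever,
\[
\Psi_\infty(P):=\sum_i\frac1{k_i}\int_0^{P_i}A_i(0,x)\,dx .
\]
A terminal risk $\Psi$ is \emph{closed} if $\Psi-\Psi_\infty$ is componentwise
nondecreasing on $\mathcal B$.
\end{definition}

Since $q(0)<M_i(0)$, oversaturation at the surface ends within a time that is
bounded on $\mathcal B$. Thus $\Psi_\infty$ equals the fixed window functional
of \cite[Proposition~3.7]{Marsh}, on the same gas, for every sufficiently long
window.

\section{Structural results}

Call a penalty \emph{smooth} if it is $C^1$ on $\R$ and $C^2$ on $(0,\infty)$.
A compartment with a smooth penalty satisfies the \emph{weak condition} if
\begin{equation}\label{eq:weak}
(s+\theta)\bigl((1+s)\phi''(s)+\phi'(s)\bigr)
\ge\kappa\left(\phi'(s)-\frac{\phi(s)}{s+\theta}\right)
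\end{equation}
whenever $0\le z\le z_0$ and $M(z)<P\le M(z_0)$. It satisfies the \emph{strong
condition} if, on the same set,
\begin{equation}\label{eq:strong}
(s+\theta)\bigl((1+s)\phi''(s)+\phi'(s)\bigr)\ge\kappa\,\phi'(s).
\end{equation}
By \eqref{eq:Ah}, the weak condition says that $h(z,\cdot)$ is nondecreasing.
In particular it gives $h\ge0$, and hence $A_z\le0$. The strong condition says
that $-(P-q)r_{zP}\ge\alpha r_P$.

\subsection{The marginal cost of depth}

In this subsection the penalties are smooth, $\Psi$ is $C^1$, $\alpha>0$, and
$z:[0,T]\to[0,z_0]$ is absolutely continuous. Define scaled costates $y_i$ and
marginal costs $G_i$ by
\begin{equation}\label{eq:adjoint}
\dot y_i=k_i\bigl(y_i-\partial_Pr_i\bigr),\qquad
y_i(T)=k_i\,\partial_i\Psi(P(T)),\qquad
G_i:=\partial_zr_i+\alpha y_i .
\end{equation}
A variation $\delta z$ produces
$\delta\dot P_i=k_i(\alpha\,\delta z-\delta P_i)$ with $\delta P_i(0)=0$.
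Integrating the derivative of $y_i\,\delta P_i/k_i$ gives
\begin{equation}\label{eq:variation}
\delta R=\int_0^T\sum_iG_i(t)\,\delta z(t)\,dt .
\end{equation}
Each $G_i$ is continuous.

\begin{lemma}[Costate on a final ascent]\label{lem:ascent}
Suppose a compartment satisfies the weak condition and $z$ is nonincreasing on
$[t^\star,T]$. If $y>A(z,P)$ at time $T$, then $y>A(z,P)$ on $[t^\star,T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:Aid} and \eqref{eq:adjoint}, the difference $E=y-A(z,P)$ satisfies
$\dot E=kE-A_z\dot z\le kE$. Hence $e^{-kt}E(t)$ is nonincreasing.
\end{proof}

\begin{lemma}[Depth is most costly at the end of a descent]\label{lem:descent}
Let $z$ be nondecreasing on $[t_1,t_2]$. Suppose a compartment satisfies either
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item the weak condition, with $y(t_2)>A(z(t_2),P(t_2))$; or
\item the strong condition, with $y(t_2)>0$.
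\end{enumerate}
Then $G(t)<G(t_2)$ for all $t\in[t_1,t_2)$.
\end{lemma}

\begin{proof}
Since $q<M$, the function $P-M(z)$ decreases wherever it is positive. So there
is $t'\in[t_1,t_2]$ with $P>M(z)$ on $[t_1,t')$ and $P\le M(z)$ on $(t',t_2]$.

In case (b), $r_P\ge0$ gives $y>0$ on $[t_1,t_2]$. Almost everywhere on
$(t_1,t')$,
\[
\dot G=r_{zz}\dot z+k\bigl[-(P-q)r_{zP}-\alpha r_P\bigr]+\alpha ky>0 .
\]
On $(t',t_2)$ we have $\dot G=\alpha ky>0$. The claim follows by continuity.

In case (a), let $\bar y$ solve the costate equation with
$\bar y(t_2)=A(z(t_2),P(t_2))$, and put $\bar G=r_z+\alpha\bar y$. Then
$G-\bar G$ is a positive multiple of $e^{kt}$, so it suffices to prove
$\bar G\le\bar G(t_2)$. If $t'<t_2$, then $\bar y$, $A$ and $\bar G$ all vanish
on $[t',t_2]$. We are then finished if $t'=t_1$, and otherwise we may replace
$t_2$ by $t'$. So assume that $P\ge M(z)>q(z)$ on $[t_1,t_2]$. In particular
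$P$ decreases there.

The compartment Hamiltonian $H=r-\bar y\,(P-q(z))$ satisfies
\[
\dot H=\bar G\,\dot z,\qquad H(t_2)=0 .
\]
Let $\tau$ maximise $\bar G$ on $[t_1,t_2]$, write $z_2=z(t_2)$, and define
\[
f(\zeta):=r(\zeta,P(\tau))-\bar y(\tau)\bigl(P(\tau)-q(\zeta)\bigr).
\]
This function is convex, with $f(z(\tau))=H(\tau)$ and
$f'(z(\tau))=\bar G(\tau)$. Since $\dot z\ge0$, the choice of $\tau$ gives
\[
f(z_2)\ge H(\tau)+\bar G(\tau)\bigl(z_2-z(\tau)\bigr)
\ge H(\tau)+\int_\tau^{t_2}\bar G\,\dot z\,dt=0 .
\]
As $P(\tau)\ge P(t_2)>q(z_2)$, this says that $\bar y(\tau)\le A(z_2,P(\tau))$.
Convexity of $f$ and the weak condition now yield
\[
\bar G(\tau)\le f'(z_2)=r_z(z_2,P(\tau))+\alpha\bar y(\tau)
\le-h(z_2,P(\tau))\le-h(z_2,P(t_2))=\bar G(t_2).\qedhere
\]
\end{proof}

\subsection{A criterion for monotone ascent}

\begin{theorem}[Monotone ascent for integrated oversaturation]
\label{thm:criterion}
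Under Assumptions~\ref{ass:model}--\ref{ass:safe}, with smooth penalties,
monotone ascent is lossless in each of the following cases.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item Every compartment satisfies the weak condition, and $\Psi$ is closed.
\item Every compartment satisfies the strong condition.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a profile $\bar z$ of duration $T$. By Lemma~\ref{lem:range}(a) we may
assume $\bar z\le z_0$. If $\alpha=0$, the tissues do not depend on depth, and
the monotone profile $t\mapsto\max_{\tau\ge t}\bar z(\tau)$ has no greater
risk. So let $\alpha>0$.

Put $\Psi_0=\Psi-\Psi_\infty$ in case (a) and $\Psi_0=\Psi$ in case (b). Extend
$\Psi_0$ from $\mathcal B$ by coordinatewise projection, mollify it, and add a
small multiple of $\sum_iP_i$. By Lemma~\ref{lem:range}(c) we may thus assume
that $\Psi_0$ is $C^1$ with strictly positive partial derivatives.

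\emph{Step 1: regularisation.}
Let $T'=T-\ze/v$. Consider the paths that lie in $H^1(0,T')$, take values in
$[\ze,z_0]$, run from $z_0$ to $\ze$, and continue by $z(t)=v(T-t)$ on
$[T',T]$. The profile $\bar z$ is one of them. For $m\ge1$, minimise over these
paths
\[
R(z)+\int_0^{T'}K_m(\dot z)\,dt,\qquad
K_m(x):=m\,(|x|-v)_+^2+x^2/m .
\]
A minimiser $z=z_m$ exists by the direct method, since $R$ is continuous under
uniform convergence.

Let $O=\{t\in(0,T'):\ze<z(t)<z_0\}$. By \eqref{eq:variation}, the function
$\sigma=K_m'(\dot z)$ satisfies
\begin{equation}\label{eq:EL}
\dot\sigma=\sum_iG_i\qquad\text{on }O .
\end{equation}
The map $K_m'$ is an increasing homeomorphism of $\R$ that fixes $0$. Hence
$\dot z$ is continuous on $O$, has the sign of $\sigma$, and has one sided
limits at the ends of each component of $O$. Let $D=\{t\in O:\dot z(t)>0\}$.
Outside this open set, $\dot z\le0$ almost everywhere. We show that $D$ is
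empty.

\emph{Step 2: $\sigma$ vanishes at both ends of a component of $D$.}
Let $(t_1,t_2)$ be a component. Since $z(t_1)<z_0$ and $z(t_2)>\ze$, we have
$0<t_1<t_2<T'$. At an endpoint in $O$ the assertion follows by continuity.

Suppose $t_1\notin O$, so that $z(t_1)=\ze$, and suppose $\dot z(t_1+)=c>0$.
Replace $z$ on $[t_1-\eta,t_1+\eta]$ by its chord. The mean slope of $z$ is
nonpositive on the left half and is $c+o(1)$ on the right half. Jensen's
inequality and the term $x^2/m$ show that $\int K_m(\dot z)$ falls by at least
$\eta(c^2+o(1))/(2m)$. The risk is Lipschitz in the $L^1$ norm of the path, so
it changes by $o(\eta)$. This contradicts minimality. The same argument applies
if $t_2\notin O$, where $z(t_2)=z_0$.

\emph{Step 3: the last descent.}
Suppose $D\ne\varnothing$, and let $t^\star=\sup D$. Then $z$ is nonincreasing
on $[t^\star,T]$. In case (a),
\[
y_i(T)-A_i(0,P_i(T))=k_i\,\partial_i\Psi_0(P(T))>0 .
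\]
Lemma~\ref{lem:ascent} and continuity give $y_i>A_i(z,P_i)$ near $t^\star$ for
all $i$. Choose a component $(t_1,t_2)$ of $D$ with $t_2$ in this
neighbourhood. In case (b), $y_i>0$ everywhere, and we choose any component.

By Step 2, $\sigma$ is positive on $(t_1,t_2)$ and tends to zero at $t_2$. So
\eqref{eq:EL} gives $\sum_iG_i(t_2)\le0$. Adding the inequalities of
Lemma~\ref{lem:descent} over $i$ shows that $\dot\sigma<0$ on $(t_1,t_2)$. This
is impossible, because $\sigma$ vanishes at both ends. Thus $z_m$ is
nonincreasing.

\emph{Step 4: the limit.}
Comparison with $\bar z$ gives
\[
R(z_m)+m\int_0^{T'}(|\dot z_m|-v)_+^2\,dt\le R(\bar z)+Tv^2/m .
\]
A subsequence of $(z_m)$ therefore converges uniformly and weakly in $H^1$. The
limit is nonincreasing, and it is $v$-Lipschitz by weak lower semicontinuity.
It is a monotone profile of duration $T$ with risk at most $R(\bar z)$.
\end{proof}

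\subsection{Arbitrary terminal risk}

\begin{corollary}[Low slope ratios and superquadratic powers]\label{cor:any}
Under Assumptions~\ref{ass:model}--\ref{ass:safe}, suppose that each
compartment has either $\kappa_i\le1/2$, or $\phi_i(s)=c_is_+^{p_i}$ with
$p_i\ge2$. Then monotone ascent is lossless.
\end{corollary}

\begin{proof}
If $\kappa\le1/2$, convolve $\phi$ with a mollifier supported in $[0,\eta]$.
This gives a smooth penalty, and Lemma~\ref{lem:range}(c) permits the
replacement. Lemma~\ref{lem:range}(b) gives $s+\theta\ge1-\kappa\ge\kappa$, so
\eqref{eq:strong} holds. For a power with $p\ge2$, the same lemma gives
\[
(s+\theta)\phi''\ge\kappa s\phi''=\kappa(p-1)\phi'\ge\kappa\phi' .
\]
Now apply Theorem~\ref{thm:criterion}(b).
\end{proof}

\begin{corollary}[Several gases]\label{cor:phases}
Suppose each of several gases satisfies Assumption~\ref{ass:safe} and the
hypothesis of Corollary~\ref{cor:any}. Let a profile consist of finitely many
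phases. In each phase let the gas be constant, and let the depth be greatest at
the beginning and least at the end. Then there is a monotone profile with the
same duration, the same switching times and depths, and no greater risk.
\end{corollary}

\begin{proof}
Split off the terminal transit and treat one phase at a time. The risk of the
remaining profile is a continuous nondecreasing function of the tissue state at
the end of the phase. Take this function as $\Psi$. The state stays in
$\mathcal B$, where \eqref{eq:strong} holds after smoothing as in
Corollary~\ref{cor:any}. The proof of Theorem~\ref{thm:criterion}(b) then
applies with $T'=T$ and with the depth range of the phase in place of
$[\ze,z_0]$. The depth range of the phase is unchanged, so depth restrictions
on its gas remain satisfied.
\end{proof}

\section{The threshold for power penalties}

Let $\phi(s)=cs_+^p$ with $c>0$. For $s>0$ put $u=s/(s+\theta)$, so that
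$s=\theta u/(1-u)$. Lemma~\ref{lem:range}(b) gives $0<u<\min\{1,1/\kappa\}$.
Differentiating \eqref{eq:Ah} shows that $h_P$ is a positive multiple of
\begin{equation}\label{eq:sign}
p(p-1)+p^2s-\kappa u(p-u)
=Q(u)+p^2\bigl(\theta-(1-\kappa)_+\bigr)\frac{u}{1-u},
\end{equation}
where
\[
Q(u):=p(p-1)+p^2(1-\kappa)_+\frac{u}{1-u}-\kappa u(p-u).
\]

\begin{lemma}[Evaluation of the threshold]\label{lem:Q}
Let $1\le p<2$. Then $Q\ge0$ on $(0,\min\{1,1/\kappa\})$ if and only if
$\kappa\le\ks(p)$. Moreover $\ks(1)=1/2$, and $\ks(p)<1$ exactly when $p<4/3$.
\end{lemma}

\begin{proof}
For $\kappa\le1$,
\[
(1-u)Q(u)=p(p-1+u)-\kappa u\bigl(p^2+(p-u)(1-u)\bigr).
\]
So $Q\ge0$ exactly when $\kappa$ is at most the infimum in
\eqref{eq:threshold}. At $\kappa=1$ the condition $Q\ge0$ reads
$p(p-1)\ge p^2/4$. The infimum is therefore less than $1$ exactly when $p<4/3$.
At $p=1$ it is $\inf_u(1+(1-u)^2)^{-1}=1/2$.

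For $\kappa>1$ the condition is
\[
p(p-1)\ge\sup_{0<u<1/\kappa}\kappa u(p-u)=
\begin{cases}
\kappa p^2/4,&\kappa\le2/p,\\
p-1/\kappa,&\kappa\ge2/p.
\end{cases}
\]
The right side increases strictly with $\kappa$, from $p^2/4$, through $p/2$ at
$\kappa=2/p$, towards $p$. The condition thus fails for $p<4/3$. For $p\ge4/3$,
solving for equality gives the second and third lines of \eqref{eq:threshold}.
\end{proof}

\begin{theorem}[Monotone ascent up to the threshold]\label{thm:power}
Under Assumptions~\ref{ass:model}--\ref{ass:safe}, let $\phi_i(s)=c_is_+^p$
with $p\ge1$ and $c_i>0$, and let $\Psi$ be closed. If $\kappa_i\le\ks(p)$ for
every $i$, then monotone ascent is lossless.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:any} covers $p=1$ and $p\ge2$. For $1<p<2$ the penalties are
smooth, and \eqref{eq:sign} is nonnegative by Lemmas~\ref{lem:range}(b)
and~\ref{lem:Q}. Theorem~\ref{thm:criterion}(a) applies.
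\end{proof}

\section{Profitable re-descents}

Above the threshold, $h$ can increase while a tissue off gasses, so the tissue
values depth more highly later than earlier. To turn this into a re-descent, we
add a slow compartment that keeps the diver near a chosen depth.

\subsection{A slow compartment as a potential well}

Throughout this section $P_a(z)=1+z$, $Z_{\max}=z_0$, and both compartments
start saturated at $\bP=q(z_0)$. For a small $\eps>0$ we take
\begin{equation}\label{eq:scales}
\phi_1(s)=\eps s_+^p,\quad k_1=1,\qquad
\phi_2(s)=s_+^p,\quad k_2=\eps^4,\qquad v=\eps^{-4}.
\end{equation}
The gases, ceilings, depths and $\lambda$ do not depend on $\eps$. The symbols
$r_1,A_1,h_1$ refer to the penalty $s_+^p$ without its factor $\eps$. To meet
the narcotic depth constraint of \cite{Marsh}, take the inert gas to be helium
and count oxygen as non-narcotic. In the single gas example the oxygen window is
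chosen wide enough to be inactive.

The terminal risk is the complete surface tail. If profiles are extended by
$z=0$ after surfacing, then
\[
R=\eps R_1+R_2,\qquad R_i=\int_0^\infty r_i(z,P_i)\,dt .
\]
These integrals also make sense for paths with jumps. Convolution with
$k_ie^{-k_it}$ is a contraction on $L^1(0,\infty)$. So each $R_i$ is Lipschitz
in the $L^1$ norms of the depth and the input, uniformly in $\eps$.

\begin{lemma}[Potential well]\label{lem:well}
Let $0<\kappa_2\le1$. Let $\Lambda:[0,\bP]\to\R_+$ be nondecreasing, zero on
$[0,M_2(0)]$, and positive at $\bP$. Put
\[
W(z,P):=r_2(z,P)-\Lambda(P)\bigl(P-q(z)\bigr).
\]
Then $W(\cdot,\bP)$ has a unique minimiser $\zs$ in $[0,z_0]$. It satisfies
$M_2(\zs)\le\bP$ and $W(\zs,\bP)<0$. Moreover $W(z,P)\ge W(\zs,\bP)$ on
$[0,z_0]\times[0,\bP]$.
\end{lemma}

\begin{proof}
The function $W(\cdot,\bP)$ is strictly convex up to the depth at which
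$M_2=\bP$. From there it increases strictly to $W(z_0,\bP)=0$. This proves the
assertions about $\zs$.

If $P\le M_2(0)$, then $W(z,P)=0$. Otherwise $W(\cdot,P)$ is nondecreasing where
$M_2\ge P$, so we may assume $M_2(z)\le P$. Choose $z'\in[z,z_0]$ with
$M_2(z')=M_2(z)\bP/P$. Then $r_2(z',\bP)=r_2(z,P)$ and
\[
q(z')-q(z)=\kappa_2\,\frac{M_2(z)}{P}\,(\bP-P)\le\bP-P .
\]
Hence $\bP-q(z')\ge P-q(z)>0$, and so $W(z',\bP)\le W(z,P)$.
\end{proof}

\subsection{Sharpness for a single gas}

\begin{theorem}[Re-descent above the threshold]\label{thm:sharp}
Let $1\le p<2$ and $\kappa>\ks(p)$. There are a price $\lambda>0$ and a two
compartment instance of Assumptions~\ref{ass:model}--\ref{ass:safe}, with
\[
\phi_i(s)=c_is_+^p,\quad \kappa_i\le\kappa,\quad b_i\le1,\quad
P_i(0)=q(z_0),\quad \Psi=\Psi_\infty,\quad Z_{\max}=z_0,
\]
in which some profile has smaller $J_\lambda$ than every monotone profile.
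\end{theorem}

If the risk of this profile is taken as a cap, every monotone profile that meets
the cap is strictly longer. So monotonicity also fails for the capped problem.

\begin{proof}
We apply Lemma~\ref{lem:well} with $\Lambda=A_2(0,\cdot)$, which is
nondecreasing because it equals $s^{p-1}u/M_2(0)$ for $s>0$. Here $W(0,\bP)=0$,
so $\zs>0$.

\emph{Step 1: the ceilings.}
We arrange that $\kappa_1\le\kappa$, that $\kappa_2\le\min\{1,\kappa\}$, and
that
\begin{equation}\label{eq:need}
M_2(\zs)<\bP,\qquad
\partial_Ph_1(\zs,P)<0\ \text{ for some }P\in(M_1(\zs),\bP).
\end{equation}
If $p<4/3$, first lower $\kappa$ so that $\ks(p)<\kappa<1$. In either case,
Lemma~\ref{lem:Q} gives $u_0\in(0,\min\{1,1/\kappa\})$ with $Q(u_0)<0$. We take
$\kappa_1=\kappa$. By \eqref{eq:sign}, the second part of \eqref{eq:need} holds
if compartment 1 has $\theta(\zs)$ close enough to $(1-\kappa)_+$ and has
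$u>u_0$ at $(\zs,\bP)$.

For $p<4/3$, take $F=\kappa$ and $M_1=M_2=a+P_a$. Fix $a$ and $w$ small. Then
$\theta(z)\in[1-\kappa,\theta(0)]$ is as close to $1-\kappa$ as required, at all
depths. Let $s=\bP/M_2(\zs)-1\ge0$. The left derivative of $W(\cdot,\bP)$ at
$\zs$ is nonpositive, which reads
\[
p\,s^{p-1}(1+s)^2\ge\kappa\,\bP\,\Lambda(\bP),
\]
with $0^0=1$. The right side tends to infinity with $z_0$. Thus $s\to\infty$ and
$u\to1$, and \eqref{eq:need} holds for large $z_0$.

For $p\ge4/3$ we have $\kappa>1$. Take $F=1/2$, a small $\zeta>0$, and
$w<\min\{1-1/\kappa,\zeta/4\}$. For $z_0\in(\zeta/2,\zeta)$ put
\[
M_1(z)=q(\zeta)-\frac{\zeta-z}{2\kappa},\qquad M_2(z)=q(z+z_0/2).
\]
Then $a_1,a_2>0$, $\kappa_1=\kappa$, $\kappa_2=1$, and the start is safe.
Compartment 1 has $\theta\le\zeta/(1-w)$, so we fix $\zeta$ and $w$ to make this
small enough. We have $M_2(z_0/2)=\bP$. Since $p>1$, the function $W(\cdot,\bP)$
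is differentiable at $z_0/2$ with positive derivative, and so $\zs<z_0/2$. At
$(\zs,\bP)$, compartment 1 has
\[
u=\frac{(\zeta-\zs)/\kappa-(\zeta-z_0)}{z_0-\zs}\longrightarrow\frac1\kappa
\qquad\text{as }z_0\uparrow\zeta .
\]
Thus \eqref{eq:need} holds for $z_0$ close to $\zeta$.

\emph{Step 2: the best monotone profile stays near $\zs$.}
Set $\ze=\zs/2$, $1/\lambda=-W(\zs,\bP)$ and $U=1/\lambda+W$. By
Lemma~\ref{lem:well}, $U\ge0$, and $U(\cdot,\bP)$ vanishes only at $\zs$. Along
a profile, the surface tail of compartment 2 has time derivative
$-\Lambda(P_2)(P_2-q(z))$. Hence, up to a constant independent of the profile,
$J_\lambda/\lambda$ equals
\begin{equation}\label{eq:j}
j(z):=\int_0^TU(z,P_2)\,dt+\eps R_1(z).
\end{equation}
On bounded time intervals $P_2=\bP+O(\eps^4)$.

Let $P^\star(t)=q(\zs)+(\bP-q(\zs))e^{-t}$. For the step path
$\zs\mathbf 1_{[0,L)}$ the value of $R_1$ is
\[
\mathcal R(L)=\int_{P^\star(L)}^{\bP}A_1(\zs,x)\,dx
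+\int_0^{P^\star(L)}A_1(0,x)\,dx .
\]
For $s>0$ we have
$h_1=(\beta_1/M_1)s^{p-1}\bigl(p(1+s)-\kappa u\bigr)>0$, because $\kappa u<1$.
By \eqref{eq:Aid}, $A_1(\zs,x)<A_1(0,x)$ for $x>M_1(0)$. A finite $L$ can
therefore minimise $\mathcal R$ only if $P^\star(L)\le M_1(0)$.

Let $z_\eps$ minimise $J_\lambda$ among monotone profiles. It exists by the
Arzel\`a--Ascoli theorem, since $J_\lambda\ge T$. Comparison with the profile
that makes one stop of length $L$ at $\zs$ gives
\begin{equation}\label{eq:compare}
j(z_\eps)\le\eps\mathcal R(L)+O(\eps^4)\qquad\text{for each fixed }L .
\end{equation}
Choose a sequence $\eps\to0$ along which the durations converge to some
$L_0\in[0,\infty]$. By \eqref{eq:j} and \eqref{eq:compare}, $z_\eps\to\zs$
locally in measure on $(0,L_0)$. Monotonicity makes this convergence locally
uniform. If $L_0<\infty$, then $R_1(z_\eps)\to\mathcal R(L_0)$. In that case
\eqref{eq:compare} shows that $L_0$ minimises $\mathcal R$, and so
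$P^\star(L_0)\le M_1(0)$.

Define $t_c$ by $P^\star(t_c)=M_1(\zs)$. Whether or not $L_0$ is finite, we
conclude that $t_c<L_0$. Along the limit path $\zs\mathbf 1_{[0,L_0)}$,
compartment 1 is strictly above its ceiling on $(0,t_c)$ and strictly below it
at almost every later time.

\emph{Step 3: an improving re-descent.}
By \eqref{eq:need}, $t\mapsto h_1(\zs,P^\star(t))$ is strictly increasing on
some compact interval $I\subset(0,t_c)$. Let $\psi$ equal $-1$ on the first half
of $I$, $+1$ on the second half, and $0$ elsewhere. Then
\[
c:=\int\psi(t)\,h_1(\zs,P^\star(t))\,dt>0 .
\]
Replacing $z_\eps$ by $z_\eps+\eps^2\psi$ changes $P_i$ by $\eps^2\xi_i$, where
$\xi_i(t)=\alpha k_i\int_0^te^{-k_i(t-\tau)}\psi(\tau)\,d\tau$.

The difference quotient of $r_1$ is bounded by a constant times the integrable
function $|\psi|+|\xi_1|$. By Step 2, for almost every $t$, $r_1$ is $C^1$ near
the limit state. Dominated convergence and Fubini's theorem give
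\[
\lim\frac{\Delta R_1}{\eps^2}
=\int\psi(\tau)\left[\partial_zr_1(\zs,P^\star(\tau))
+\alpha\int_\tau^{t_c}e^{-(t-\tau)}\partial_Pr_1(\zs,P^\star(t))\,dt\right]d\tau .
\]
The substitution $x=P^\star(t)$ shows that the inner integral equals
$A_1(\zs,P^\star(\tau))$. The limit is therefore $-c$.

For the slow compartment, $\int\psi=0$ gives $\|\xi_2\|_{L^1}=O(k_2)$. On $I$ we
have $P_2=\bP+O(\eps^4)$, and $r_2(\cdot,\bP)$ is $C^2$ near $\zs$ by
\eqref{eq:need}. Therefore
\[
\Delta R_2=\eps^2\int\psi(t)\,\partial_zr_2(z_\eps(t),\bP)\,dt+O(\eps^4).
\]
The last integral is nonpositive, because $r_2$ is convex in $z$ and $z_\eps$ is
nonincreasing.

Finally, replace each of the three jumps of $z_\eps+\eps^2\psi$ by linear
interpolation over an interval of length $z_0/v$. For small $\eps$ this gives a
profile of the same duration, and it changes the risk by $O(\eps^4)$. That
profile has risk at most $R(z_\eps)-c\eps^3+o(\eps^3)$. For small $\eps$ in the
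chosen sequence it thus beats every monotone profile.
\end{proof}

\subsection{Failure across a gas switch}

\begin{theorem}[Re-descent after a switch to oxygen]\label{thm:switch}
For every $p\ge1$ there is a two compartment, two gas instance in which, for
some $\lambda>0$, a profile no deeper than $z_0$ has smaller $J_\lambda$ than
every monotone profile. The instance has penalties $c_is_+^p$, slopes $b_i=1$
and a safe saturated start. Its gases are a bottom gas with $F=3/4$ and oxygen,
which is feasible only down to a switch depth. Its terminal risk is the complete
surface tail on oxygen.
\end{theorem}

\begin{proof}
Use \eqref{eq:scales} with $w=1/3$ and $z_0=2$. The bottom gas has
$q(z)=1/2+3z/4$, so $\bP=2$. For a small $z_c\in(0,1/2)$ put
\[
M_1(z)=3/2+z,\qquad M_2(z)=2-z_c+z .
\]
Apply Lemma~\ref{lem:well} with $\Lambda(P)=r_2(0,P)/P$. It gives $\zs\le z_c$,
and we set $1/\lambda=-W(\zs,\bP)$. On oxygen the counterpart of $W$ is
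\[
W_O(z,P)=r_2(z,P)-r_2(0,P),
\]
which is nonincreasing in both variables. Since
$W_O(\zs,\bP)<W(\zs,\bP)<0=W_O(0,\bP)$, there is $z_s\in(0,\zs)$ with
$W_O(z_s,\bP)=-1/\lambda$.

Take $\ze=z_s/2$, and restrict the oxygen partial pressure $(1-F)(P_a-w)$ to
$[1/6,\,2/3+z_s]$. The bottom gas is then feasible on $[0,2]$, and oxygen is
feasible exactly on $[0,z_s]$. Using oxygen whenever it is feasible weakly
lowers all tissue pressures \cite[Theorem~3.10]{Marsh}, so we assume this. Then
\eqref{eq:j} holds with $U=1/\lambda+W_O$ for $z\le z_s$ and $U=1/\lambda+W$ for
$z>z_s$. Again $U\ge0$. The function $U(\cdot,\bP)$ vanishes only at $z_s$ and
$\zs$, and its limit as $z\downarrow z_s$ is positive.

At these two depths, the risk of compartment 1 per unit of pressure eliminated
is
\[
A^O(x)=r_1(z_s,x)/x,\qquad A^\star(x)=A_1(\zs,x).
\]
As $z_c\to0$ we have $A^O(2)\to3^{-p}/2$ and $A^\star(2)\to2\cdot3^{-p}/3$. Fix
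$z_c$ so small that
\begin{equation}\label{eq:order}
A^O<A^\star\ \text{ near }x=2,\qquad
A^O>A^\star=0\ \text{ on }(M_1(z_s),M_1(\zs)].
\end{equation}
Let $R^\flat=\int_0^2\min\{A^O,A^\star\}\,dx$. Consider the path that occupies
whichever of $z_s$ and $\zs$ is cheaper at the current value of $P_1$, and that
surfaces when $P_1=M_1(0)$. Its duration is finite because $q(\zs)<M_1(0)$. It
has finitely many jumps by \eqref{eq:order} and the analyticity of
$A^O-A^\star$ on $(M_1(\zs),2)$. Inserting maximal rate transits gives a profile
with $j\le\eps R^\flat+O(\eps^4)$.

Suppose that, along a sequence $\eps\to0$, monotone profiles $z_\eps$ do at
least as well. Pass to a subsequence along which the durations converge to
$L_0\in[0,\infty]$, the paths converge pointwise (Helly's theorem), and
$U(z_\eps(t),\bP)\to0$ for almost every $t<L_0$. For some $L_1\in[0,L_0]$, the
limit path equals $\zs$ on $(0,L_1)$, $z_s$ on $(L_1,L_0)$, and $0$ afterwards.
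The inputs converge almost everywhere to $q(\zs)$ before $L_1$ and to $0$ after
it. Let $x_1$ be the limiting pressure of compartment 1 at time $L_1$, with
$x_1=q(\zs)$ if $L_1=\infty$. Fatou's lemma and $r_1(0,x)\ge r_1(z_s,x)$ give
\[
R^\flat\ge\liminf R_1(z_\eps)\ge\int_{x_1}^2A^\star\,dx+\int_0^{x_1}A^O\,dx .
\]
The right side exceeds $R^\flat$. This follows from the first inequality in
\eqref{eq:order} if $x_1<2$, and from the second if $x_1=2$. This contradiction
proves the theorem for all small $\eps$.
\end{proof}

\section{Conclusion}

For one gas and a safe start, the monotone ascent constraint costs nothing when
the penalties are powers with exponent at least $2$, or when the inert fraction
is at most half of every ceiling slope. With closed terminal risk and a common
exponent $p$, it costs nothing up to the slope ratio $\ks(p)$. In these regimes
the optimal values of the constrained problems in \cite{Marsh} are also the
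optimal values with motion in both directions. Beyond the threshold, or across a
gas switch, the constraint can exclude every optimal profile.

The threshold is sharp over the class of instances, so a particular instance
above it may still have a monotone optimum. Our counterexamples use widely
separated half times and give small gains. They do not bound the largest
possible gain from a re-descent. The safe start assumption excludes dives on
which equilibrium at the starting depth would itself violate a ceiling, such as
the 30\,m air example of \cite{Marsh}. Oxygen exposure budgets and separate
kinetics for helium and nitrogen are not treated.

\end{document}
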